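\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inprod}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Inner-Product-Free Jacobi-Type Methods with the Conjugate Gradient Rate for Symmetric Positive Semidefinite Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

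\begin{document}
\maketitle

\begin{abstract}
There are two classical ways to accelerate the Jacobi method to the optimal convergence factor $e^{-\gamma}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The conjugate gradient method needs inner products, which limit its parallel scalability. The Chebyshev method needs eigenvalue bounds, which are rarely available. A linear iteration that uses neither cannot converge like $\exp(-ct/\sqrt\kappa)$ for any constant $c>0$. This paper shows that a nonlinear iteration can, and that it can attain the optimal factor exactly. In our first method, each unknown computes its own momentum parameter from the size of its own latest correction. Given only the dimension $n$ and the size of the initial residual, the method reaches every relative error $\eps$ within $\gamma^{-1}\big(\sqrt{\ln(\kappa/\eps)}+O(\sqrt{\ln n})\big)^2$ iterations. Our second method replaces the restart step of Nesterov's method by an entrywise median of three numbers. It is stationary, uses no global quantity at all, and converges like $\exp(-ct/\sqrt\kappa)$ with an absolute constant $c$. Both results cover singular systems, and the second extends to composite convex minimization. As an application, we obtain a time-invariant rule for averaging on a connected graph with $N$ nodes in $O(N\ln(1/\eps))$ rounds, with no knowledge of $N$.
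\end{abstract}

\section{Introduction}

Let $Q\neq0$ be a real symmetric positive semidefinite (SPSD) matrix of order $n$, and let $b$ lie in its range. We study iterative methods for the linear system
\begin{equation}\label{eq-sys}
Qx=b,
\end{equation}
whose solutions $x^*$ are the minimizers of the convex quadratic function
\begin{equation}\label{eq-qp}
f(x):=\tfrac12\inprod{x}{Qx}-\inprod{b}{x}.
\end{equation}

The Jacobi-type step $x\mapsto x+J^{-1}(b-Qx)$, with $J$ diagonal, suits parallel machines because each unknown communicates only with its neighbors in the sparsity graph of $Q$. However, it needs on the order of $\kappa\ln(1/\eps)$ iterations to reduce the error by a factor $\eps$, where $\kappa$ is the condition number of $J^{-1}Q$. Two classical accelerations lower this count to about $\frac12\sqrt\kappa\ln(2/\eps)$, and each relies on global information \cite{saad}. The conjugate gradient (CG) method computes inner products. Its $s$-step and pipelined variants \cite{chronopoulos,ghysels} group or hide these global reductions, but do not remove them. The Chebyshev and second-order Richardson methods \cite{frankel,golubvarga} have no inner products, but they need the extreme eigenvalues. Adaptive versions estimate the eigenvalues from norms or inner products \cite{golubkent,hageman}, while local relaxation methods \cite{kuo} derive their parameters from an underlying differential equation and its grid.

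Liang, Pang, Toh and Yang \cite{source} sought a method with the speed of CG and the scalability of the Jacobi method. They combined the Jacobi-type step with Nesterov's momentum and proved an $O(t^{-2})$ bound on the objective gap. With a version of the adaptive restart of \cite{odonoghue}, their method is much faster in practice, but the proved bound is $O((\log t)^2t^{-2})$. They asked whether restarting has better guarantees and when a restart should take place. Their experiments also identify the inner product in the restart test as the operation that limits scalability. Bao, Chen, Li and Sun \cite{bao} have since constructed smooth strongly convex functions on which this kind of test is never triggered. Other restart rules do adapt to an unknown $\kappa$, up to constant or logarithmic factors \cite{alamo,nesterov,roulet}, but they monitor norms or objective values, which are again global. The underlying question is therefore the following.
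\begin{center}
\textit{Can the CG rate be attained with neither inner products nor eigenvalue estimates?}
\end{center}

For linear iterations the answer is negative. If the scalar coefficients are fixed in advance, as in \cite{berthier,liubelkin} or in Nesterov's method with any predetermined restart schedule, then no bound of the form $\mathrm{poly}(\kappa)\exp(-ct/\sqrt\kappa)$ can hold for all $\kappa$ and $t$. This is a form of the classical limitation on fast decreasing polynomials \cite{ivanov}, which we recall in Proposition \ref{prop-linear}. Related lower bounds appear in \cite{arjevani}.

We show that the answer becomes positive once the momentum passes through a scalar nonlinear function, applied entry by entry. Our first method (Theorem \ref{thm-sharp}) is a three-term recurrence with the convergence factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Thus nothing is lost in the leading term of the iteration count. Its only global inputs are $n$ and an upper bound on the initial residual, and both enter the estimate logarithmically. Our second method (Theorem \ref{thm-stationary}) does not need even these inputs, and it has no iteration counter. Its rate is optimal up to an absolute constant, independently of the dimension, and it applies to composite convex problems as well. To our knowledge, these are the first methods free of inner products and eigenvalue estimates that have been shown to converge at an accelerated linear rate.

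Entrywise control of momentum is an old heuristic. Examples are hysteretic and local damping in mechanics \cite{cundall,reid} and the ``cautious'' optimizers of machine learning \cite{cautious}. Our second method is inspired by these ideas, and its median is a play operator in the sense of hysteresis theory \cite{krasnoselskii}. Coordinatewise restarting is analyzed in \cite{moursi} for separable functions. We know of no accelerated linear rate for any of these schemes when the unknowns are coupled.

Section \ref{sec-sharp} recalls the obstruction for linear iterations and then presents and analyzes the first method. Section \ref{sec-stationary} treats the stationary method. Section \ref{sec-parallel} discusses the choice of $J$ and the application to Laplacian systems, and Section \ref{sec-conclusions} concludes.

\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_1$ for the $\ell_1$ norm, and $\norm{x}_A:=\sqrt{\inprod{x}{Ax}}$ for an SPSD matrix $A$. The pseudoinverse of $A$ is $A^\dagger$. The $k$-th entry of the $t$-th iterate is $x^t_k$. We set $u_+:=\max\{u,0\}$ and $\ln_+u:=(\ln u)_+$. The entrywise median of three vectors is denoted by $\med(\cdot,\cdot,\cdot)$. All statements refer to exact arithmetic.

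\section{The entrywise accelerated Jacobi method}\label{sec-sharp}

In this section, $J$ is a positive diagonal matrix with $2J-Q\succ0$, so that the Jacobi-type iteration converges. The eigenvalues of
\[
G:=I-J^{-1/2}QJ^{-1/2}
\]
then lie in $(-1,1]$. Let $\sigma\in[2/3,1)$ be any number such that all eigenvalues of $G$ other than $1$ lie in $[-\sigma,\sigma]$, and set
\begin{equation}\label{eq-gamma}
\kappa:=\frac{1+\sigma}{1-\sigma},\qquad
\gamma:=\arcosh\frac1\sigma=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\in(0,1).
\end{equation}
These numbers appear only in the analysis. The restriction $\sigma\ge2/3$ means that $\kappa\ge5$. Since $\sqrt\kappa=\coth(\gamma/2)$ and $1/u\le\coth u\le1+1/u$ for $u>0$, we have
\begin{equation}\label{eq-kappa}
2/\gamma\le\sqrt\kappa\le3/\gamma.
\end{equation}

The standard bound for CG with preconditioner $J$ is $\norm{x^t-x^*}_Q\le2e^{-\gamma t}\norm{x^0-x^*}_Q$. The second-order Richardson iteration with damping parameter $g>0$ reads
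\begin{equation}\label{eq-richardson}
y^t=x^t+J^{-1}(b-Qx^t),\qquad x^{t+1}=y^t+e^{-2g}(y^t-x^{t-1}).
\end{equation}
It has the convergence factor $e^{-g}$ as long as $g\le\gamma$. It therefore matches the CG factor if $\gamma$ is known \cite{golubvarga}.

Suppose instead that a linear method uses scalar coefficients chosen without knowledge of the spectrum. After $t$ products with $Q$, its error is $P_t(J^{-1}Q)(x^0-x^*)$, where $P_t$ is a fixed polynomial with $\deg P_t\le t$ and $P_t(0)=1$. The next result rules out an accelerated linear rate for every such method. It is classical in substance \cite{ivanov}, and we include a short proof.

\begin{proposition}\label{prop-linear}
Let $C,c>0$ and $\alpha\ge0$. There is no sequence of polynomials with $\deg P_t\le t$ and $P_t(0)=1$ such that
\begin{equation}\label{eq-impossible}
|P_t(\lambda)|\le C\lambda^{-\alpha}e^{-ct\sqrt\lambda},\qquad\forall\,\lambda\in(0,1],\ t\ge1.
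\end{equation}
\end{proposition}

\begin{proof}
The polynomial $q(z):=z^tP_t\big((2-z-z^{-1})/4\big)$ has degree at most $2t$. It satisfies $|q(1)|=1$ and $|q(e^{i\theta})|=|P_t(\sin^2(\theta/2))|$. Replacing each factor $z-\zeta$ with $|\zeta|<1$ by $1-\bar\zeta z$ preserves these three properties, so we may assume that $q$ has no zero in the open unit disc. For $0<r<1\le|\zeta|$,
\[
|r-\zeta|^2-r|1-\zeta|^2=(1-r)(|\zeta|^2-r)\ge0,
\]
and hence $|q(r)|\ge r^t$. Poisson's formula gives
\[
t\ln r\le\int_{-\pi}^{\pi}\ln|P_t(\sin^2(\theta/2))|\,\omega_r(\theta)\,d\theta,\qquad
\omega_r(\theta):=\frac1{2\pi}\,\frac{1-r^2}{(1-r)^2+4r\sin^2(\theta/2)}.
\]
Insert \eqref{eq-impossible}, divide by $t$ and let $t\to\infty$. Since $\ln|\sin(\theta/2)|$ is integrable, we obtain $c\int|\sin(\theta/2)|\,\omega_r(\theta)\,d\theta\le\ln(1/r)$. Now divide by $1-r$ and let $r\to1$. Fatou's lemma yields $\frac{c}{4\pi}\int_{-\pi}^\pi|\sin(\theta/2)|^{-1}d\theta\le1$, but this integral diverges.
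\end{proof}

Our method is given in Algorithm \ref{alg-sharp}. It is the iteration \eqref{eq-richardson} with a separate parameter for each unknown.

\begin{algorithm}[htb!]
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0\in\R^n$, the matrix $J$, a number $M\ge\norm{b-Qx^0}_{J^{-1}}>0$, and $a:=\sqrt{8\ln(en)}$.
\STATE $x^1=x^0+J^{-1}(b-Qx^0)$.
\FOR{$t\ge1$}
\STATE $y^t=x^t+J^{-1}(b-Qx^t)$.
\FOR{$k=1,\dots,n$ \textbf{in parallel}}
\STATE $s^t_k=\sqrt{J_{kk}}\,(y^t_k-x^{t-1}_k)$.
\STATE $g^t_k=\frac1t\Big(2a+\sqrt{\ln_+(tM/|s^t_k|)}\Big)^2$, with $g^t_k=\infty$ if $s^t_k=0$.
\STATE $x^{t+1}_k=y^t_k+e^{-2g^t_k}\,(y^t_k-x^{t-1}_k)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\caption{The entrywise accelerated Jacobi method.}
\label{alg-sharp}
\end{algorithm}

Up to lower-order terms, Line 7 is the root test $e^{-g^t_k}\approx|s^t_k/M|^{1/t}$. Each unknown thus estimates the convergence factor from its own correction. A single correction is a poor estimator, because it can be tiny by accident. In that case, however, the wrong parameter multiplies a tiny number. The corrections that matter are within a factor of about $\sqrt n$ of the norm of $s^t$, and their $t$-th roots nearly agree. The term $2a$ biases all estimates toward faster convergence, which pays for the remaining disagreement.

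\subsection{Convergence properties}

Fix a solution $x^*$, let $H:=(I-G^2)^{1/2}$, and define
\[
v^t:=J^{1/2}(x^t-x^*),\qquad d^t:=Hv^t,\qquad w^0:=0,\qquad w^t_k:=e^{-2g^t_k}s^t_k\quad(t\ge1).
\]
Algorithm \ref{alg-sharp} then reads $s^t=Gv^t-v^{t-1}$ and $v^{t+1}=Gv^t+w^t$. Since $\norm{x^t-x^*}_Q^2=\inprod{v^t}{(I-G)v^t}$, we have
\begin{equation}\label{eq-equiv}
(1-\sigma)\norm{x^t-x^*}_Q^2\le\norm{d^t}^2\le(1+\sigma)\norm{x^t-x^*}_Q^2.
\end{equation}
We first show that the iteration is stable, whatever nonnegative values the $g^t_k$ take.

\begin{lemma}\label{lem-stable}
For $t\ge0$, it holds that
\begin{equation}\label{eq-rotation}
(d^{t+1},s^{t+1})=U(d^t,w^t),\qquad\text{where }\ U(d,w):=(Gd+Hw,\,-Hd+Gw).
\end{equation}
Moreover, $\norm{d^t}^2+\norm{s^t}^2\le\norm{d^0}^2\le\kappa M^2$ for all $t\ge1$.
\end{lemma}

\begin{proof}
We have $d^{t+1}=Gd^t+Hw^t$ and $s^{t+1}=(G^2-I)v^t+Gw^t=-Hd^t+Gw^t$. The map $U$ is orthogonal, because $G$ and $H$ are commuting symmetric matrices with $G^2+H^2=I$. Together with $w^0=0$ and $\norm{w^t}\le\norm{s^t}$, this gives the first inequality. Every eigenvalue $\nu$ of $G$ satisfies $1-\nu^2\le\kappa(1-\nu)^2$, so $\norm{d^0}^2\le\kappa\norm{(I-G)v^0}^2\le\kappa M^2$.
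\end{proof}

Next we compare one step of the algorithm with one step of \eqref{eq-richardson}. For $0\le g<\gamma$, $d\in\range(H)$ and $s\in\R^n$, define
\[
\norm{(d,s)}_g^2:=\norm{d}^2+(1-e^{-2g})\inprod{GH^\dagger d}{s}+e^{-2g}\norm{s}^2.
\]
This is the usual quadratic invariant of a three-term recurrence, written in our variables. Part (i) below shows that it is the square of a norm.

\begin{lemma}\label{lem-norm}
Let $0<g\le g'<\gamma$, $d\in\range(H)$ and $s,w\in\R^n$. Then
\begin{enumerate}
\item[(i)] $(1-g^2/\gamma^2)\max\{\norm{d}^2,\,e^{-2g}\norm{s}^2\}\le\norm{(d,s)}_g^2\le2(\norm{d}^2+\norm{s}^2)$;
\item[(ii)] $\norm{(d,s)}_{g'}^2\le(g'/g)\norm{(d,s)}_g^2$;
\item[(iii)] $\norm{U(d,w)}_g\le e^{-g}\norm{(d,s)}_g+\norm{w-e^{-2g}s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\norm{GH^\dagger}\le\sigma/\sqrt{1-\sigma^2}=1/\sinh\gamma$ and $1-e^{-2g}=2e^{-g}\sinh g$. By convexity, $\sinh g/\sinh\gamma\le g/\gamma$. Hence the cross term is at most $2(g/\gamma)\norm{d}\,e^{-g}\norm{s}$ in absolute value. Both bounds follow by completing the square.

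(ii) The form is an affine function of $e^{-2g}$. Therefore
\[
\norm{\cdot}_g^2=\theta\norm{\cdot}_{g'}^2+(1-\theta)\norm{\cdot}_0^2,\qquad\theta:=\frac{1-e^{-2g}}{1-e^{-2g'}}.
\]
Here $\norm{\cdot}_0$ is the Euclidean norm, and $g/g'\le\theta\le1$ by concavity.

(iii) Let $\beta:=e^{-2g}$. We claim that
\begin{equation}\label{eq-contract}
\norm{U(d,\beta s)}_g^2\le\beta\norm{(d,s)}_g^2.
\end{equation}
It suffices to check this for each coordinate in an orthonormal eigenbasis of $G$. For an eigenvalue $\nu\ne1$ and $\delta:=\sqrt{1-\nu^2}$, expanding the left-hand side gives
\begin{align*}
&(\nu d+\delta\beta s)^2+(1-\beta)\frac\nu\delta(\nu d+\delta\beta s)(\nu\beta s-\delta d)+\beta(\nu\beta s-\delta d)^2\\
&\qquad=\beta\Big(d^2+(1-\beta)\frac\nu\delta\,ds+\beta s^2\Big).
\end{align*}
For $\nu=1$ we have $d=0$, and \eqref{eq-contract} reads $\beta^3s^2\le\beta^2s^2$. Now apply \eqref{eq-contract} to $(d,w/\beta)$ and use the triangle inequality:
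\[
\norm{U(d,w)}_g\le\sqrt\beta\norm{(d,s)}_g+\sqrt\beta\norm{(0,w/\beta-s)}_g=e^{-g}\norm{(d,s)}_g+\norm{w-\beta s}.\qedhere
\]
\end{proof}

The following lemma is the key step. Every upper bound on $\norm{s^t}$ determines a scalar parameter $g$. Relative to that bound, the nonlinear step differs from the linear step with parameter $g$ by only $O(t^{-1}\ln n)$. The algorithm does not need to know which bound is used.

\begin{lemma}\label{lem-perturb}
Let $t\ge1$ and $L\ge0$, and set $A:=tMe^{-L}$ and $g:=(2a+\sqrt L)^2/t$. If $\norm{s^t}\le A$, then
\[
\norm{w^t-e^{-2g}s^t}\le\frac{17a^2}{8t}\,e^{-2g}A.
\]
\end{lemma}

\begin{proof}
Entries with $s^t_k=0$ contribute nothing, and we omit them. For the others, let $u_k:=\ln(A/|s^t_k|)\ge0$. Then $\ln_+(tM/|s^t_k|)=L+u_k$, so
\[
0\le t(g^t_k-g)=u_k+4a\big(\sqrt{L+u_k}-\sqrt L\big)\le u_k+4a\sqrt{u_k}.
\]
Consequently,
\begin{equation}\label{eq-entry}
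|w^t_k-e^{-2g}s^t_k|\le\frac{2e^{-2g}}{t}\,\big(u_k+4a\sqrt{u_k}\big)|s^t_k|.
\end{equation}
The inequality $r\ln(B/r)\le B/e$ with $B=A/\sqrt n$ gives $u_k|s^t_k|\le|s^t_k|\ln\sqrt n+A/(e\sqrt n)$. Hence
\[
\Big(\sum_ku_k^2|s^t_k|^2\Big)^{1/2}\le\Big(\ln\sqrt n+\frac1e\Big)A\le\frac{a^2}{16}A.
\]
By the Cauchy--Schwarz inequality, we also have $\big(\sum_ku_k|s^t_k|^2\big)^{1/2}\le aA/4$. Taking Euclidean norms in \eqref{eq-entry} and inserting these two bounds proves the lemma.
\end{proof}

We now construct a bound that reproduces itself from one iteration to the next.

\begin{lemma}\label{lem-envelope}
For every $t\ge t_0:=\lceil9a^2/\gamma\rceil$, it holds that
\[
\max\{\norm{d^t},\norm{s^t}\}\le tM\exp\big(-(\sqrt{\gamma t}-3a)^2\big).
\]
\end{lemma}

\begin{proof}
For real $t\ge t_0$, define
\[
\eta_t:=\frac{a}{\sqrt{\gamma t}}\le\frac13,\qquad L_t:=(\sqrt{\gamma t}-3a)^2,\qquad A_t:=tMe^{-L_t},
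\]
and
\[
\bar g_t:=\frac{(2a+\sqrt{L_t})^2}{t}=\gamma(1-\eta_t)^2.
\]
Note that $\bar g_t$ increases to $\gamma$. We prove by induction that
\begin{equation}\label{eq-induction}
\norm{(d^t,s^t)}_{\bar g_t}\le e^{-\bar g_t}\sqrt{2\eta_t}\,A_t,\qquad t\ge t_0.
\end{equation}
Since $1-(1-\eta)^4\ge2\eta$ on $[0,1/3]$, Lemma \ref{lem-norm}(i) shows that \eqref{eq-induction} implies $\norm{d^t}\le A_t$ and $\norm{s^t}\le A_t$, which is the assertion.

\emph{Initial step.} We have $a^2\ge8$ and $\gamma t_0\le9a^2+1\le(3a+1)^2$. Thus $t_0\ge72/\gamma$, $L_{t_0}\le1$ and $\eta_{t_0}\ge1/4$. The right-hand side of \eqref{eq-induction} at $t_0$ is therefore at least $72M/(\sqrt2e^2\gamma)>6M/\gamma$. By Lemma \ref{lem-stable}, Lemma \ref{lem-norm}(i) and \eqref{eq-kappa}, the left-hand side is at most $\sqrt{2\kappa}\,M<5M/\gamma$.

\emph{Inductive step.} Assume \eqref{eq-induction} at time $t$. Then $\norm{s^t}\le A_t$, so Lemma \ref{lem-perturb} applies with $L=L_t$ and $g=\bar g_t$. Using $a^2/t=\gamma\eta_t^2$ and $\eta_t\le1/3$, we get
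\[
\frac{17a^2}{8t\sqrt{2\eta_t}}\le\frac{17}{8\sqrt6}\,\gamma\eta_t\le\gamma\eta_t.
\]
Hence \eqref{eq-rotation} and Lemma \ref{lem-norm}(iii) give
\begin{equation}\label{eq-step}
\begin{split}
\norm{(d^{t+1},s^{t+1})}_{\bar g_t}&\le e^{-2\bar g_t}\sqrt{2\eta_t}\,A_t\,(1+\gamma\eta_t)\\
&\le e^{-\bar g_t}\sqrt{2\eta_t}\;tM\exp(-L_t-\bar g_t+\gamma\eta_t).
\end{split}
\end{equation}
The derivative of $L_t$ is $\gamma(1-3\eta_t)$, which is increasing. Moreover, $3(\eta_t-\eta_{t+1})\le3\eta_t/(2t)\le\eta_t^2$, because $t\eta_t\ge a>3/2$. Therefore
\begin{equation}\label{eq-L}
L_{t+1}-L_t\le\gamma(1-3\eta_{t+1})\le\gamma(1-3\eta_t+\eta_t^2)=\bar g_t-\gamma\eta_t.
\end{equation}

It remains to pass from $\bar g_t$ and $\eta_t$ to $\bar g_{t+1}$ and $\eta_{t+1}$. Let $\tau:=(t+1)/t$, so that $\sqrt{\eta_t}=\tau^{1/4}\sqrt{\eta_{t+1}}$. Since $\frac{d\ln\bar g_t}{d\ln t}=\frac{\eta_t}{1-\eta_t}\le\frac12$ and $\bar g_{t+1}<1$, we have
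\[
e^{\bar g_{t+1}-\bar g_t}\le\bar g_{t+1}/\bar g_t\le\tau^{1/2}.
\]
Combining this with Lemma \ref{lem-norm}(ii), \eqref{eq-step} and \eqref{eq-L}, we obtain
\[
\norm{(d^{t+1},s^{t+1})}_{\bar g_{t+1}}\le\tau^{\frac14+\frac12+\frac14}\,e^{-\bar g_{t+1}}\sqrt{2\eta_{t+1}}\;tMe^{-L_{t+1}}.
\]
As $\tau t=t+1$, this is \eqref{eq-induction} at time $t+1$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm-sharp}
Let $\{x^t\}$ be generated by Algorithm \ref{alg-sharp} with $M=\Lambda\norm{b-Qx^0}_{J^{-1}}$, where $\Lambda\ge1$. Let $\kappa$ and $\gamma$ be as in \eqref{eq-gamma}. Then, for all $t\ge0$,
\[
\norm{x^t-x^*}_Q\le\Lambda\kappa\,\exp\Big(-\big(\sqrt{\gamma t}-4a\big)_+^2\Big)\norm{x^0-x^*}_Q.
\]
In particular, for every $\eps\in(0,1)$, the relative error is at most $\eps$ whenever
\begin{equation}\label{eq-count}
t\ge\frac1\gamma\Big(\sqrt{\ln(\Lambda\kappa/\eps)}+\sqrt{128\ln(en)}\Big)^2,
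\end{equation}
and
\[
\limsup_{t\to\infty}\norm{x^t-x^*}_Q^{1/t}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
\end{theorem}

\begin{proof}
Let $u:=\sqrt{\gamma t}$. By Lemma \ref{lem-stable} and \eqref{eq-equiv}, the relative error never exceeds $\sqrt\kappa$. This settles the case $u\le4a$.

Let $u>4a$, so that $t\ge t_0$ and $u>11$. Since $I-G\preceq2I$, we have $M\le\sqrt2\Lambda\norm{x^0-x^*}_Q$. Also $2/(1-\sigma)=\kappa+1$. By Lemma \ref{lem-envelope}, \eqref{eq-equiv} and \eqref{eq-kappa}, the relative error is at most
\[
\Lambda\sqrt{\kappa+1}\;t\,e^{-(u-3a)^2}\le\Lambda\kappa\,u^2e^{-(u-3a)^2}.
\]
Finally,
\[
(u-3a)^2-(u-4a)^2=a(2u-7a)\ge au/4\ge u/\sqrt2\ge2\ln u.
\]
This proves the first bound, and the other two statements follow from it.
\end{proof}

The corresponding iteration count for CG is $\gamma^{-1}\ln(2/\eps)$. Its ratio to \eqref{eq-count} tends to one when $\ln(1/\eps)/\ln(\Lambda n\kappa)\to\infty$. No deterministic method based on products with $Q$ has a better leading term in the worst case, once $n$ exceeds a constant multiple of the number of products \cite{nemirovsky}. For $n$ proportional to $t$ we have $a=O(\sqrt{\ln t})$, so the leading term of \eqref{eq-count} is optimal.

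The nonlinearity is essential. Consider the systems
\[
Q=\begin{pmatrix}1&\lambda-1\\\lambda-1&1\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\end{pmatrix},\qquad J=I,\qquad x^0=0,\qquad\lambda\in(0,1].
\]
They all have the same inputs $n$, $J$ and $M=\sqrt2$, and the relative error of a linear method is $|P_t(\lambda)|$. Here we may take $\kappa\le5/\lambda$. Since $(u-4a)_+^2\ge u^2/2-16a^2$, Theorem \ref{thm-sharp} gives a bound of the form \eqref{eq-impossible}, which no linear method satisfies. We note that the obstruction concerns all tolerances at once. For a single prescribed $\eps$, Chebyshev cycles of doubling length reach that tolerance in $O(\sqrt\kappa\ln(1/\eps))$ steps.

\section{A stationary replacement for restarting}\label{sec-stationary}

Algorithm \ref{alg-sharp} uses $n$, $M$ and the counter $t$. In this section we remove all three, at the price of a constant factor in the rate. The argument does not require $f$ to be quadratic, so we consider the problem
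\[
\min_{x\in\R^n}\ \varphi(x):=f(x)+h(x).
\]
Here $h$ is proper, closed and convex, and $f$ is convex and differentiable with
\[
f(x)\le f(y)+\inprod{\nabla f(y)}{x-y}+\tfrac12\norm{x-y}_J^2,\qquad\forall\,x,y\in\R^n,
\]
for a positive diagonal matrix $J$. We assume that the minimum $\varphi^*$ is attained at some $x^*$. Let $\mathcal N$ be a subspace, possibly $\{0\}$, such that $f$ and $h$ are both invariant under translations by $\mathcal N$. We measure the level sets by
\[
R(\eps):=\sup\{\dist_J(x,x^*+\mathcal N)\;:\;\varphi(x)-\varphi^*\le\eps\},
\]
where $\dist_J$ is the distance in the norm $\norm{\cdot}_J$. For the system \eqref{eq-sys}, we take $f$ as in \eqref{eq-qp}, $h=0$, $J\succeq Q$ and $\mathcal N=\ker Q$. Line 4 of Algorithm \ref{alg-stationary} is then the Jacobi-type step $x^{t+1}=y^t+J^{-1}(b-Qy^t)$.

\begin{algorithm}[htb!]
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0$ with $\varphi(x^0)<\infty$, the matrix $J$, and $m^0=p^0=0$.
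\FOR{$t\ge0$}
\STATE $y^t=x^t+m^t$.
\STATE $x^{t+1}=\argmin\big\{\inprod{\nabla f(y^t)}{x}+h(x)+\frac12\norm{x-y^t}_J^2\;:\;x\in\R^n\big\}$.
\STATE $p^{t+1}=p^t+x^{t+1}-y^t$.
\STATE $m^{t+1}=\med\big(x^{t+1}-x^t,\ \frac14p^{t+1},\ \frac12p^{t+1}\big)$.
\ENDFOR
\end{algorithmic}
\caption{The accelerated Jacobi-type method with clipped momentum.}
\label{alg-stationary}
\end{algorithm}

This is Nesterov's method with momentum coefficient one, except that each entry of the momentum is clipped to lie between a quarter and a half of the accumulated correction. A restart discards momentum, whereas Line 6 exchanges it with a reserve
\[
c^t:=p^t-m^t.
\]
The sum $p^t=m^t+c^t$ is never damped, so slow components of the error are not held back. On the other hand, every change of the reserve dissipates energy. If little energy is dissipated, then the reserve is nearly constant and the iterates keep moving in a fixed orthant. They cannot do so for long inside a bounded level set.

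\subsection{Convergence properties}

The median commutes with positive diagonal scalings. After the substitution $x\mapsto J^{1/2}x$, we may therefore assume in the proofs that $J=I$. The standard proximal gradient inequality \cite[Lemma 2.3]{beck} states that
\begin{equation}\label{eq-prox}
\varphi(x^{t+1})\le\varphi(z)+\tfrac12\norm{y^t-z}^2-\tfrac12\norm{x^{t+1}-z}^2,\qquad\forall\,z\in\R^n.
\end{equation}
Moreover, the vector $y^t-x^{t+1}\in\nabla f(y^t)+\partial h(x^{t+1})$ is orthogonal to $\mathcal N$. Hence $p^t\perp\mathcal N$ for all $t$.

Call a pair of real numbers $(m,c)$ \emph{admissible} if $m=\theta c$ for some $\theta\in[1/3,1]$. By Line 6, every pair $(m^t_k,c^t_k)$ is admissible. Write $[c]:=c|c|$, applied entrywise to vectors, and define
\[
F_t:=\varphi(x^t)-\varphi^*,\qquad K_t:=\tfrac12\norm{m^t}^2+\tfrac13\norm{c^t}^2,\qquad E_t:=F_t+K_t.
\]

\begin{lemma}\label{lem-energy}
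For all $t\ge0$, it holds that $E_t-E_{t+1}\ge\frac16\norm{[c^{t+1}]-[c^t]}_1$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq-prox} with $z=x^t$ gives
\begin{equation}\label{eq-descent}
F_{t+1}+\tfrac12\norm{x^{t+1}-x^t}^2\le F_t+\tfrac12\norm{m^t}^2.
\end{equation}
Fix an index, and let $w,c,p',m',c'$ be the corresponding entries of $x^{t+1}-x^t$, $c^t$, $p^{t+1}$, $m^{t+1}$, $c^{t+1}$. Then $w+c=p'=m'+c'$, and so $\frac12w^2-\frac12m'^2\ge m'(c'-c)$. By \eqref{eq-descent}, it suffices to show that
\begin{equation}\label{eq-scalar}
m'(c'-c)\ge\tfrac13(c'^2-c^2)+\tfrac16\big|[c']-[c]\big|.
\end{equation}
By symmetry, assume that $p'\ge0$. Line 6 says that $c'$ is the projection of $c$ onto the interval $[p'/2,\,3p'/4]$. If $c'=c$, there is nothing to prove. In the other cases we use $c'(c'-c)\ge\frac12(c'^2-c^2)$.

If $c'<c$, then $m'=c'/3$ and the right-hand side of \eqref{eq-scalar} equals $\frac16(c'^2-c^2)$. If $0\le c<c'$, then $m'=c'$ and the right-hand side equals $\frac12(c'^2-c^2)$. If $c<0$, then $m'=c'$, the left-hand side is at least $c'^2$, and the right-hand side is at most $\frac12c'^2$. Thus \eqref{eq-scalar} holds in every case.
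\end{proof}

The next lemma compares the momentum at one time with the accumulated correction at another.

\begin{lemma}\label{lem-two}
Let $(m,c)$ and $(\tilde m,\tilde c)$ be admissible, and set $p=m+c$ and $\tilde p=\tilde m+\tilde c$. Then
\[
pm+\tfrac12m^2+\tfrac13c^2\le\tfrac94\,\tilde p\,m+\tfrac92\big|[c]-[\tilde c]\big|.
\]
\end{lemma}

\begin{proof}
The left-hand side is at most $3cm$, since $\frac32\theta^2+\theta+\frac13\le3\theta$ on $[1/3,1]$. It remains to show that $m(c-\frac34\tilde p)\le\frac32|[c]-[\tilde c]|$. By symmetry, assume that $0\le m\le c$. If $\tilde c\ge0$, then $\frac34\tilde p\ge\tilde c$, and
\[
m(c-\tfrac34\tilde p)\le c\,(c-\tilde c)_+\le|c^2-\tilde c^2|.
\]
If $\tilde c<0$, then $|\tilde p|\le2|\tilde c|$, and
\[
m(c-\tfrac34\tilde p)\le c^2+\tfrac32c|\tilde c|\le\tfrac32(c^2+\tilde c^2)=\tfrac32\big|[c]-[\tilde c]\big|.\qedhere
\]
\end{proof}

These two lemmas show that the energy falls by a fixed factor on the natural time scale of the current level set.

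\begin{lemma}\label{lem-window}
Let $\eps>0$, suppose that $E_t\le\eps$, and let $T$ be an even integer with $T\ge30R(\eps)/\sqrt\eps+52$. Then $E_{t+T}\le\frac{28}{29}\eps$.
\end{lemma}

\begin{proof}
Let $u^j:=x^j-x^*-p^j$. Lines 3 and 5 give
\[
u^{j+1}=u^j+m^j,\qquad y^j-x^*=u^{j+1}+p^j,\qquad x^{j+1}-x^*=u^{j+1}+p^{j+1}.
\]
Define
\[
W_j:=\inprod{p^j}{u^j}+\tfrac12\norm{p^j}^2=\inprod{p^j}{x^j-x^*}-\tfrac12\norm{p^j}^2.
\]
Inequality \eqref{eq-prox} with $z=x^*$ then becomes
\[
F_{j+1}\le W_j-W_{j+1}+\inprod{p^j}{m^j}.
\]
Let $i:=t+T/2$. By Lemma \ref{lem-energy}, the sequence $E_j$ is nonincreasing and $\norm{[c^j]-[c^i]}_1\le6|E_j-E_i|$. Adding $K_j$ to both sides and applying Lemma \ref{lem-two} to each entry, we obtain
\begin{equation}\label{eq-virial}
F_{j+1}+K_j\le W_j-W_{j+1}+\tfrac94\inprod{p^i}{u^{j+1}-u^j}+27|E_j-E_i|.
\end{equation}

We sum \eqref{eq-virial} over $j=t,\dots,t+T-1$. The sum of the left-hand sides is
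\[
\sum_jE_{j+1}+K_t-K_{t+T}\ge TE_{t+T}-\eps.
\]
On the right, monotonicity gives $\sum_j|E_j-E_i|\le\frac T2(\eps-E_{t+T})$. For the telescoping terms, let $P:=\sqrt{5\eps}$ and $R:=R(\eps)$. By the Cauchy--Schwarz inequality, $\norm{p^j}^2\le5K_j\le P^2$ for $j\ge t$. Since $p^j\perp\mathcal N$, it follows that $|\langle p^j,x^l-x^*\rangle|\le PR$ for all $j,l\ge t$. Hence
\[
W_t-W_{t+T}\le2PR+\tfrac12P^2,\qquad\inprod{p^i}{u^{t+T}-u^t}\le2PR+2P^2.
\]
Collecting these estimates, we find that
\[
TE_{t+T}-\tfrac{27}2T(\eps-E_{t+T})\le\eps+\tfrac{13}2PR+5P^2\le15R\sqrt\eps+26\eps\le\tfrac12T\eps.
\]
This rearranges to $29E_{t+T}\le28\eps$.
\end{proof}

\begin{theorem}\label{thm-stationary}
Let $\{x^t\}$ be generated by Algorithm \ref{alg-stationary}.
\begin{enumerate}
\item[(i)] Suppose that, for some $\mu\in(0,1]$, we have $\varphi(x)-\varphi^*\ge\frac\mu2\dist_J(x,x^*+\mathcal N)^2$ whenever $\varphi(x)\le\varphi(x^0)$. Then $x^t$ converges to a minimizer, and
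\[
\varphi(x^t)-\varphi^*\le2\exp\Big(-\frac{\sqrt\mu\,t}{3000}\Big)\big(\varphi(x^0)-\varphi^*\big),\qquad\forall\,t\ge0.
\]
\item[(ii)] Suppose that $R(\eps)\le A\eps^{1/q}$ for $0<\eps\le F_0$, where $A>0$ and $2<q\le\infty$. Then
\[
\varphi(x^t)-\varphi^*=O\big(t^{-2/(1-2/q)}\big).
\]
In particular, the rate is $O(t^{-2})$ whenever $R(F_0)$ is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $E_0=F_0$. If $F_0=0$, then $E_t=0$ for all $t$ and the iterates are constant by \eqref{eq-descent}. Otherwise, set $\eps_j:=(28/29)^jF_0$.

(i) Here $R(\eps)\le\sqrt{2\eps/\mu}$ for $\eps\le F_0$. Lemma \ref{lem-window} therefore applies to every $\eps_j$ with the same even number $T\le30\sqrt{2/\mu}+54\le97/\sqrt\mu$. Thus
\[
F_t\le E_t\le(28/29)^{\lfloor t/T\rfloor}F_0\le\tfrac{29}{28}\,e^{-t/(29T)}F_0,
\]
and $29\cdot97<3000$. By \eqref{eq-descent}, the steps satisfy $\norm{x^{t+1}-x^t}\le\sqrt{2E_t}$, so they are summable. The limit of $x^t$ is a minimizer because $\varphi$ is closed.

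(ii) Let $\theta:=\frac12-\frac1q>0$. By Lemma \ref{lem-window}, there are times $0=t_0<t_1<\cdots$ with $E_{t_j}\le\eps_j$ and
\[
t_{j+1}-t_j\le(30A+54F_0^\theta)\,\eps_j^{-\theta}.
\]
Summing the geometric series gives $t_{j+1}\le C\eps_j^{-\theta}$, with $C$ independent of $j$. For $t\ge1$ with $t_j\le t<t_{j+1}$, we conclude that $F_t\le\eps_j\le(C/t)^{1/\theta}$.
\end{proof}

The algorithm is the same in all of these cases, and it is given neither $\mu$ nor $q$. The case $q=\infty$ is the setting of the restart theorem in \cite{source}. The factor $(\log t)^2$ of that theorem is absent here, and so is the inner product.

\section{Choosing the matrix $J$ for parallelization}\label{sec-parallel}

Each iteration of either algorithm, applied to \eqref{eq-sys}, consists of one product with $Q$ and $O(1)$ scalar operations per unknown. A user may compute residual norms to decide when to stop, but the iterates never depend on them or wait for them. It remains to choose $J$ without spectral information. Assume that $Q$ has no zero row. Following \cite{baker,source}, let $\widehat J$ be the diagonal matrix with
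\begin{equation}\label{eq-J}
\widehat J_{kk}:=\sum_{j=1}^n|Q_{kj}|,\qquad k=1,\dots,n.
\end{equation}
The matrix $\widehat J-Q$ is diagonally dominant with a nonnegative diagonal, so $\widehat J\succeq Q$.

\begin{corollary}\label{cor-systems}
Let $\mu$ be the smallest nonzero eigenvalue of $\widehat J^{-1}Q$.
\begin{enumerate}
\item[(i)] For $0<\delta\le1/5$, Algorithm \ref{alg-sharp} with $J=\frac{1+\delta}2\widehat J$ satisfies Theorem \ref{thm-sharp} with $\kappa=\frac{1+\delta}{\min\{\mu,\delta\}}-1$.
\item[(ii)] Algorithm \ref{alg-stationary} with $J=\widehat J$ satisfies
\[
\norm{x^t-x^*}_Q^2\le2\exp(-\sqrt\mu\,t/3000)\norm{x^0-x^*}_Q^2,\qquad\forall\,t\ge0.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), the nonzero eigenvalues of $J^{-1}Q$ lie in $[\frac{2\mu}{1+\delta},\frac2{1+\delta}]$. We may therefore take $\sigma=1-\frac{2\min\{\mu,\delta\}}{1+\delta}\ge\frac23$. In (ii), we have
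\[
f(x)-f(x^*)=\tfrac12\norm{x-x^*}_Q^2\ge\tfrac\mu2\dist_J(x,x^*+\ker Q)^2,
\]
and Theorem \ref{thm-stationary}(i) applies.
\end{proof}

\begin{remark}
Suppose that $Q$ is positive definite and that its sparsity graph is bipartite, as for the five-point and seven-point difference operators. If $J$ is the diagonal of $Q$, then the spectrum of $G$ is symmetric about zero, and so $2J-Q\succ0$. Provided that the condition number of $J^{-1}Q$ is at least $5$, it can serve as $\kappa$ in \eqref{eq-gamma}. Algorithm \ref{alg-sharp} then attains exactly the factor in the bound for diagonally preconditioned CG. Both algorithms also accept a block-diagonal matrix $J=C^TC$. One applies them in the variables $Cx$, with $C$ computed block by block.
\end{remark}

\subsection{Laplacian systems and averaging}

Consider a connected simple graph with $N\ge2$ nodes, where node $i$ has degree $\deg(i)$ and holds a number $\xi^0_i$. The nodes wish to compute the average $\bar\xi$ of these numbers. Olshevsky \cite{olshevsky} gave a momentum method that does so in $O(N\ln(1/\eps))$ rounds, assuming that all nodes know a common upper bound on $N$ that is correct up to a constant factor. Algorithm \ref{alg-stationary} removes this assumption.

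Let $B$ be the signed node--edge incidence matrix. We take one unknown per edge and set
\[
Q=B^TB,\qquad b=B^T\xi^0,\qquad x^0=0,\qquad\xi^t:=\xi^0-Bx^t.
\]
For the edge $\{i,j\}$, the entry \eqref{eq-J} equals $\deg(i)+\deg(j)$. In each round, a node sends its entry of $\xi^t-Bm^t$ to its neighbors. The two endpoints of each edge can then update their copies of that edge's entries of $m^t$ and $p^t$, and each node can update its entry of $\xi^t$.

\begin{corollary}
With $J=\widehat J$, Algorithm \ref{alg-stationary} preserves the average of $\xi^t$ and satisfies
\[
\norm{\xi^t-\bar\xi\mathbf1}^2\le2\exp\Big(-\frac{t}{4000N}\Big)\norm{\xi^0-\bar\xi\mathbf1}^2,\qquad\forall\,t\ge0.
\]
\end{corollary}

\begin{proof}
The average is preserved because $\mathbf1^TB=0$, and we have $\norm{x^t-x^*}_Q=\norm{\xi^t-\bar\xi\mathbf1}$. The number $\mu$ in Corollary \ref{cor-systems} is the smallest nonzero eigenvalue of $BJ^{-1}B^T$.

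Let $\xi\perp\mathbf1$ and $\Delta:=\max_i\xi_i-\min_i\xi_i$, so that $\norm{\xi}^2\le N\Delta^2/4$. Join a maximizing node to a minimizing node by a shortest path. Every node of the graph is adjacent to at most three nodes of this path, so the degrees along the path sum to at most $3N$. The entries of $J$ along the path thus sum to at most $6N$. The Cauchy--Schwarz inequality gives $\Delta^2\le6N\inprod{\xi}{BJ^{-1}B^T\xi}$. Hence $\mu\ge2/(3N^2)$, and Corollary \ref{cor-systems}(ii) completes the proof.
\end{proof}

\section{Conclusions}\label{sec-conclusions}

We have shown that accelerating the Jacobi method does not require a choice between inner products and eigenvalue estimates. A linear iteration that uses neither cannot converge like $\exp(-ct/\sqrt\kappa)$. With an entrywise nonlinear momentum term, one method attains the CG factor exactly, given the dimension and a bound on the initial residual. A second, stationary method attains the optimal order with no global information.

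These results concern convergence rates. We have not optimized the constants, and they are large: the bound for Algorithm \ref{alg-sharp} starts to decay only after $128\gamma^{-1}\ln(en)$ iterations, and the bound for Algorithm \ref{alg-stationary} contains the factor $3000$. We have carried out neither numerical experiments nor a rounding error analysis. The comparison with CG is with its worst-case bound, and does not include its faster convergence on clustered spectra. It remains open whether a stationary entrywise method can attain the exact CG factor.

\begin{thebibliography}{99}

\bibitem{alamo}
{\sc T.~Alamo, P.~Krupa, and D.~Limon}, {\em Gradient based restart FISTA}, in Proceedings of the 58th IEEE Conference on Decision and Control, 2019.

\bibitem{arjevani}
{\sc Y.~Arjevani and O.~Shamir}, {\em On the iteration complexity of oblivious first-order optimization algorithms}, in Proceedings of the 33rd International Conference on Machine Learning, 2016.

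\bibitem{baker}
{\sc A.~H. Baker, R.~D. Falgout, T.~V. Kolev, and U.~M. Yang}, {\em Multigrid smoothers for ultraparallel computing}, SIAM Journal on Scientific Computing, 33 (2011), pp.~2864--2887.

\bibitem{bao}
{\sc C.~Bao, L.~Chen, J.~Li, and D.~Sun}, {\em On the nonoccurrence of gradient restart in Nesterov accelerated gradient method}, arXiv:2610.26546, 2026.

\bibitem{beck}
{\sc A.~Beck and M.~Teboulle}, {\em A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM Journal on Imaging Sciences, 2 (2009), pp.~183--202.

\bibitem{berthier}
{\sc R.~Berthier, F.~Bach, and P.~Gaillard}, {\em Accelerated gossip in networks of given dimension using Jacobi polynomial iterations}, SIAM Journal on Mathematics of Data Science, 2 (2020), pp.~24--47.

\bibitem{chronopoulos}
{\sc A.~T. Chronopoulos and C.~W. Gear}, {\em $s$-step iterative methods for symmetric linear systems}, Journal of Computational and Applied Mathematics, 25 (1989), pp.~153--168.

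\bibitem{cundall}
{\sc P.~A. Cundall}, {\em Distinct element models of rock and soil structure}, in Analytical and Computational Methods in Engineering Rock Mechanics, Allen \& Unwin, 1987.

\bibitem{frankel}
{\sc S.~P. Frankel}, {\em Convergence rates of iterative treatments of partial differential equations}, Mathematical Tables and Other Aids to Computation, 4 (1950), pp.~65--75.

\bibitem{ghysels}
{\sc P.~Ghysels and W.~Vanroose}, {\em Hiding global synchronization latency in the preconditioned conjugate gradient algorithm}, Parallel Computing, 40 (2014), pp.~224--238.

\bibitem{golubkent}
{\sc G.~H. Golub and M.~D. Kent}, {\em Estimates of eigenvalues for iterative methods}, Mathematics of Computation, 53 (1989), pp.~619--626.

\bibitem{golubvarga}
{\sc G.~H. Golub and R.~S. Varga}, {\em Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Parts I and II}, Numerische Mathematik, 3 (1961), pp.~147--168.

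\bibitem{hageman}
{\sc L.~A. Hageman and D.~M. Young}, {\em Applied Iterative Methods}, Academic Press, 1981.

\bibitem{ivanov}
{\sc K.~G. Ivanov and V.~Totik}, {\em Fast decreasing polynomials}, Constructive Approximation, 6 (1990), pp.~1--20.

\bibitem{krasnoselskii}
{\sc M.~A. Krasnosel'skii and A.~V. Pokrovskii}, {\em Systems with Hysteresis}, Springer, 1989.

\bibitem{kuo}
{\sc C.-C.~J. Kuo, B.~C. Levy, and B.~R. Musicus}, {\em A local relaxation method for solving elliptic PDEs on mesh-connected arrays}, SIAM Journal on Scientific and Statistical Computing, 8 (1987), pp.~550--573.

\bibitem{cautious}
{\sc K.~Liang, L.~Chen, B.~Liu, and Q.~Liu}, {\em Cautious optimizers: Improving training with one line of code}, arXiv:2411.16085, 2024.

\bibitem{source}
{\sc L.~Liang, Q.~Pang, K.-C. Toh, and H.~Yang}, {\em Nesterov's accelerated Jacobi-type methods for large-scale symmetric positive semidefinite linear systems}, arXiv:2407.03272, 2024.

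\bibitem{liubelkin}
{\sc C.~Liu and M.~Belkin}, {\em Parametrized accelerated methods free of condition number}, arXiv:1802.10235, 2018.

\bibitem{moursi}
{\sc W.~M. Moursi, V.~Pavlovic, and S.~A. Vavasis}, {\em Accelerated gradient descent: A guaranteed bound for a heuristic restart strategy}, arXiv preprint, 2023.

\bibitem{nemirovsky}
{\sc A.~S. Nemirovsky}, {\em Information-based complexity of linear operator equations}, Journal of Complexity, 8 (1992), pp.~153--175.

\bibitem{nesterov}
{\sc Y.~Nesterov}, {\em Gradient methods for minimizing composite functions}, Mathematical Programming, 140 (2013), pp.~125--161.

\bibitem{odonoghue}
{\sc B.~O'Donoghue and E.~Cand\`es}, {\em Adaptive restart for accelerated gradient schemes}, Foundations of Computational Mathematics, 15 (2015), pp.~715--732.

\bibitem{olshevsky}
{\sc A.~Olshevsky}, {\em Linear time average consensus and distributed optimization on fixed graphs}, SIAM Journal on Control and Optimization, 55 (2017), pp.~3990--4014.

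\bibitem{reid}
{\sc T.~J. Reid}, {\em Free vibration and hysteretic damping}, Journal of the Royal Aeronautical Society, 60 (1956), p.~283.

\bibitem{roulet}
{\sc V.~Roulet and A.~d'Aspremont}, {\em Sharpness, restart, and acceleration}, SIAM Journal on Optimization, 30 (2020), pp.~262--289.

\bibitem{saad}
{\sc Y.~Saad}, {\em Iterative Methods for Sparse Linear Systems}, 2nd ed., SIAM, 2003.

\end{thebibliography}
\end{document}
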